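# A Short Proof That First-Order Conditions Isolate a Stationary Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shapiro and Al-Khayyal proved that a feasible point of a program with a $C^1$ objective is an isolated local solution, and an isolated stationary point, if the negative derivative of the objective is interior to the normal cone there and the feasible set is nearly convex there. They also proved near convexity for $C^1$ constraints $g(x)\in K$, with $K$ a closed convex cone, under Robinson's regularity condition. We give a short, self-contained proof of both theorems in arbitrary Banach spaces. The first follows by comparing two almost opposite tangent vectors. The second follows by applying one elementary iteration to the mapping $(x,s)\mapsto s\,g(x)$ and to its derivative.

**Key Words.** Isolated stationary points, sharp minima, nearly convex sets, constraint qualifications, contingent cones.

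## 1. Introduction

We study the program

$$
\min\ f(x),\qquad \text{s.t.}\quad x\in S. \tag{1}
$$

In the classical case,

$$
S=\{x\in\mathbb R^n:\ g_i(x)=0,\ 1\le i\le q;\ \ g_i(x)\le 0,\ q<i\le p\}, \tag{2}
$$

with $f$ and the $g_i$ of class $C^1$. Let $I(x_0)$ index the inequalities active at $x_0\in S$. The condition

$$
-\nabla f(x_0)\in\operatorname{int}\Big\{\sum_{i\le q}\lambda_i\nabla g_i(x_0)+\sum_{i\in I(x_0)}\lambda_i\nabla g_i(x_0):\ \lambda_i\ge0,\ i\in I(x_0)\Big\} \tag{3}
$$

makes $x_0$ a strict local solution. Other local solutions may nevertheless accumulate at $x_0$, as Shapiro and Al-Khayyal (Ref. 1) showed by adapting an example of Robinson (Ref. 2). They proved that the Mangasarian–Fromovitz constraint qualification excludes this. Their result rests on two Banach space theorems, which appear below under their original numbers, 2.1 and 2.2.

In Ref. 1, the first theorem is obtained from an approximate monotonicity lemma for normal cones and a sequence of perturbed normals. The second relies on three quoted results: a formula for the contingent cone, the persistence of regularity at nearby points, and a uniform form of the Robinson–Ursescu theorem (Refs. 3–5). The proof given here uses none of these. Its only prerequisites are Baire's theorem, the mean value inequality, and the formula $\|u\|=\sup_{\|\xi\|\le1}\langle\xi,u\rangle$.

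Several later papers treat the geometry behind the second theorem. In finite dimensions, Lewis, Luke, and Malick (Ref. 6, Proposition 4.9) derive a normal cone version from a chain rule, and Lewis, Nicolae, and Tian (Ref. 7, Theorem 3.14) construct almost straight feasible paths. In Banach spaces, Wei, Théra, and Yao (Ref. 8) study such properties for inverse images, taking metric regularity as a hypothesis. A close relative of our argument for the first theorem is Lemma 2.1 of Davis et al. (Ref. 9), which excludes stationary points near the minimizers of a sharp, weakly convex function on $\mathbb R^n$.

The theorems are not new, and our tools are classical. Lemma 2.1 below is the iteration of Lyusternik and Graves (see Ref. 10, Section 1.2), combined with the category argument of the open mapping theorem. In substance it is a simple case of Robinson's stability theorem (Ref. 3), and we prove it in full. The conic form of the regularity condition is that of Zowe and Kurcyusz (Ref. 11), and homogenization by an extra scalar variable is an old device (cf. Ref. 12 for linear systems). Our contribution is the shorter route: after homogenization, this one lemma produces the required tangent vectors directly.

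From now on, all spaces are real Banach spaces, $S$ is a closed subset of $X$, and $f:X\to\mathbb R$ is continuously Fréchet differentiable. The closed unit ball of $X$ is denoted by $B_X$, and likewise for other spaces.

## 2. Near Convexity and Isolation of Stationary Points

For $x\in S$, the contingent cone $T_S(x)$ consists of all limits of $(x_j-x)/t_j$ with $x_j\in S$ and $t_j\to0^+$. Its polar is

$$
N_S(x)=\{\xi\in X^*:\ \langle\xi,v\rangle\le0,\ \text{for all } v\in T_S(x)\}.
$$

The point $x$ is *stationary* for (1) if $-Df(x)\in N_S(x)$. Every local solution is stationary, as one sees by passing to the limit in $[f(x_j)-f(x)]/t_j\ge0$. The abstract form of (3) is

$$
-Df(x_0)\in\operatorname{int}N_S(x_0). \tag{4}
$$

**Definition 2.1** (Ref. 1). The set $S$ is *nearly convex* at $x_0\in S$ if

$$
\operatorname{dist}(y-x,T_S(x))=o(\|y-x\|),\qquad\text{as } x,y\to x_0 \text{ in } S. \tag{5}
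$$

**Theorem 2.1.** Let $S$ be nearly convex at $x_0$, and let (4) hold. Then there is an $\alpha>0$ such that every $x\in S\setminus\{x_0\}$ close enough to $x_0$ is nonstationary and satisfies

$$
f(x)\ge f(x_0)+\alpha\|x-x_0\|.
$$

In particular, $x_0$ is an isolated local solution and an isolated stationary point of (1).

**Proof.** By (4), there is an $\epsilon>0$ such that $\langle -Df(x_0)+\xi,u\rangle\le0$ whenever $\|\xi\|\le\epsilon$ and $u\in T_S(x_0)$. Taking the supremum over $\xi$ gives

$$
\langle Df(x_0),u\rangle\ge\epsilon\|u\|,\qquad u\in T_S(x_0).
$$

Let $x\to x_0$ in $S\setminus\{x_0\}$, and put $r=\|x-x_0\|$. By (5), we can choose $u\in T_S(x_0)$ and $v\in T_S(x)$ with

$$
u=(x-x_0)+o(r),\qquad v=-(x-x_0)+o(r).
$$

Since $\|u\|=r+o(r)$ and $Df(x)\to Df(x_0)$,

$$
\begin{aligned}
f(x)-f(x_0)&=\langle Df(x_0),u\rangle+o(r)\ \ge\ \epsilon r+o(r),\\
\langle Df(x),v\rangle&=-\langle Df(x_0),u\rangle+o(r)\ \le\ -\epsilon r+o(r).
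\end{aligned}
$$

For small $r$, the first line gives the growth estimate with $\alpha=\epsilon/2$, and the second shows that $x$ is not stationary. □

We turn to feasible sets of the form

$$
S=\{x\in X:\ g(x)\in K\}, \tag{6}
$$

where $g:X\to Y$ is $C^1$ and $K\subset Y$ is a closed convex cone. Robinson's regularity condition (Ref. 3) at $x_0\in S$ reads

$$
0\in\operatorname{int}\{g(x_0)+Dg(x_0)X-K\}. \tag{7}
$$

**Theorem 2.2.** If $S$ is given by (6) and (7) holds, then $S$ is nearly convex at $x_0$.

The proof uses the following lemma twice.

**Lemma 2.1.** Let $A:Z\to Y$ be a bounded linear operator with $AZ+K=Y$. Then there is a $c>0$ with the following property. If $\varphi:Z\to Y$ is $C^1$, $z_0\in Z$, $r\ge0$, and

$$
\varphi(z_0)\in K+rB_Y,\qquad \|D\varphi-A\|\le 1/(4c)\ \text{ on } z_0+2crB_Z,
$$

then $\varphi$ maps some point of $z_0+2crB_Z$ into $K$.

**Proof.** The closed convex set $C=\operatorname{cl}(K+AB_Z)$ satisfies $\bigcup_{m\ge1}mC=Y$. By Baire's theorem, it has an interior point. It also contains a negative multiple of that point, so $0\in\operatorname{int}C$. Choose $c>0$ with $B_Y\subset cC$. Since $K+K=K$, scaling gives

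$$
K+\rho B_Y\subset K+c\rho AB_Z+(\rho/4)B_Y,\qquad \rho\ge0. \tag{8}
$$

Put $r_j=2^{-j}r$. Suppose that $\varphi(z_j)\in K+r_jB_Y$ and $\|z_j-z_0\|\le2c(r-r_j)$, as is true for $j=0$. By (8), there is an $h$ with

$$
\|h\|\le cr_j,\qquad \varphi(z_j)+Ah\in K+(r_j/4)B_Y.
$$

The point $z_{j+1}=z_j+h$ satisfies $\|z_{j+1}-z_0\|\le2c(r-r_{j+1})$. The mean value inequality on the ball gives

$$
\|\varphi(z_{j+1})-\varphi(z_j)-Ah\|\le r_j/4.
$$

Hence $\varphi(z_{j+1})\in K+r_{j+1}B_Y$, and the construction continues. The steps are summable, so $z_j$ converges to a point of the ball. Its image lies in $K$, because $K$ is closed. □

**Proof of Theorem 2.2.** On $Z=X\times\mathbb R$, with the sum norm, define

$$
G(x,s)=s\,g(x),\qquad\text{so that}\qquad DG(x,1)(v,\sigma)=Dg(x)v+\sigma g(x).
$$

Put $A=DG(x_0,1)$. By (7), the cone $AZ-K$ contains a neighborhood of $0$, so it equals $Y$. Changing signs, $AZ+K=Y$. Take $c$ from Lemma 2.1 and an open neighborhood $W\subset X\times(0,\infty)$ of $(x_0,1)$ on which $\|DG-A\|\le1/(4c)$.

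Fix $x,y\in S$ with $z=(x,1)\in W$, and put

$$
L=DG(z),\qquad r=\|g(y)-g(x)-Dg(x)(y-x)\|.
$$

The vector $L(y-x,1)$ is at distance $r$ from $g(y)\in K$. The lemma, applied to $\varphi=L$ at $(y-x,1)$, gives $w=(v,\sigma)$ with

$$
Lw\in K,\qquad \|v-(y-x)\|\le2cr.
$$

We show that $v\in T_S(x)$. As $t\to0^+$,

$$
G(z+tw)=g(x)+tLw+o(t),\qquad g(x)+tLw\in K.
$$

For small $t$, the lemma applies to $\varphi=G$ at $z+tw$, because the ball involved has radius $o(t)$ and therefore lies in $W$. It gives

$$
(x_t,s_t)=z+tw+o(t),\qquad s_t>0,\qquad s_t\,g(x_t)\in K.
$$

Thus $x_t\in S$ and $(x_t-x)/t\to v$, as required.

Consequently, by the mean value inequality,

$$
\operatorname{dist}(y-x,T_S(x))\le2cr\le2c\,\|y-x\|\sup_{x'\in[x,y]}\|Dg(x')-Dg(x)\|.
$$

The supremum tends to $0$ as $x,y\to x_0$, which proves (5). □

**Remark 2.1.** The extra variable $s$ turns the term $g(x_0)$ in (7) into part of a derivative. The hypothesis of the lemma then concerns only the distance of a derivative from the fixed operator $A$. One constant $c$ therefore serves at all nearby points, for both $G$ and its linearizations, and the tangent cones of $K$ never enter.

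Combining the two theorems gives the main result of Ref. 1.

**Corollary 2.1.** The point $x_0\in S$ is an isolated local solution and an isolated stationary point of (1) in each of the following cases:

(a) $S$ is given by (6), and (4) and (7) hold;

(b) $S$ is given by (2), and (3) and the Mangasarian–Fromovitz constraint qualification hold at $x_0$.

**Proof.** Case (a) is immediate. In case (b), every $v\in T_S(x_0)$ satisfies $\nabla g_i(x_0)^Tv=0$ for $i\le q$ and $\nabla g_i(x_0)^Tv\le0$ for $i\in I(x_0)$. The cone in (3) is therefore contained in $N_S(x_0)$, and (4) follows.

Take $g=(g_1,\ldots,g_p)$ and $K=\{0\}\times\mathbb R_-^{p-q}$. The proof of Theorem 2.2 used (7) only to obtain $AZ-K=Y$, so it suffices to check this equality. The constraint qualification says that the gradients $\nabla g_i(x_0)$, $i\le q$, are linearly independent, and that some vector $d$ orthogonal to them satisfies $\nabla g_i(x_0)^Td<0$ for all $i\in I(x_0)$.

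Given $b\in\mathbb R^p$, choose $v$ with $\nabla g_i(x_0)^Tv=b_i$ for $i\le q$. Adding a large multiple of $d$ to $v$ ensures that $\nabla g_i(x_0)^Tv\le b_i$ for $i\in I(x_0)$ as well. For large $\sigma$, we also have $\nabla g_i(x_0)^Tv+\sigma g_i(x_0)\le b_i$ for the inactive inequalities. Hence $A(v,\sigma)-b\in K$, that is, $b\in AZ-K$. □

## References

1. SHAPIRO, A., and AL-KHAYYAL, F., *First-Order Conditions for Isolated Locally Optimal Solutions*, Journal of Optimization Theory and Applications, Vol. 77, pp. 189–195, 1993.
2. ROBINSON, S. M., *Generalized Equations and Their Solutions, Part 2: Applications to Nonlinear Programming*, Mathematical Programming Study, Vol. 19, pp. 200–221, 1982.
3. ROBINSON, S. M., *Stability Theory for Systems of Inequalities, Part 2: Differentiable Nonlinear Systems*, SIAM Journal on Numerical Analysis, Vol. 13, pp. 497–513, 1976.
4. ROBINSON, S. M., *Regularity and Stability for Convex Multivalued Functions*, Mathematics of Operations Research, Vol. 1, pp. 130–143, 1976.
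5. URSESCU, C., *Multifunctions with Convex Closed Graph*, Czechoslovak Mathematical Journal, Vol. 25, pp. 438–441, 1975.
6. LEWIS, A. S., LUKE, D. R., and MALICK, J., *Local Convergence for Alternating and Averaged Nonconvex Projections*, arXiv:0709.0109, 2007.
7. LEWIS, A. S., NICOLAE, A., and TIAN, T., *Local Geometry of Feasible Regions via Smooth Paths*, arXiv:2408.06984, 2024.
8. WEI, Z., THÉRA, M., and YAO, J. C., *Primal Characterizations of Error Bounds for Composite-Convex Inequalities*, arXiv:2210.00307, 2022.
9. DAVIS, D., DRUSVYATSKIY, D., MACPHEE, K. J., and PAQUETTE, C., *Subgradient Methods for Sharp Weakly Convex Functions*, arXiv:1803.02461, 2018.
10. IOFFE, A. D., *Metric Regularity: Theory and Applications, a Survey*, arXiv:1505.07920, 2015.
11. ZOWE, J., and KURCYUSZ, S., *Regularity and Stability for the Mathematical Programming Problem in Banach Spaces*, Applied Mathematics and Optimization, Vol. 5, pp. 49–62, 1979.
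12. ROBINSON, S. M., *Stability Theory for Systems of Inequalities, Part 1: Linear Systems*, SIAM Journal on Numerical Analysis, Vol. 12, pp. 754–769, 1975.
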